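# Distributed Algorithms for Approximating Arrow–Debreu Equilibrium with Concave and Quasi-Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of approximating equilibrium in an exchange market with $m$ goods when nothing is assumed about the shape of aggregate demand. For continuous, monotone, concave utilities that vanish at zero, we give an ascending-price process that clears the market, respects all budgets, and gives every agent a $1/\alpha$ fraction of the best utility she can afford, where $\alpha=(1+o(1))\ln\ln m$. It uses $\tilde O(m^2)$ rounds of Gale demand queries. The factor is optimal, including its leading constant, for an online version of the problem in which budgets grow and prices cannot fall.

For continuous, increasing utilities that are only quasi-concave, we use ordinary demand queries to give every agent a bundle as good as any she can buy with a $1/\alpha$ fraction of her income. Here $\alpha=2+\epsilon$ in Fisher markets and $\alpha=(9/4+\epsilon)(1+C)$ in exchange markets, where $C\le\ln m$ is the Shannon capacity of the endowment matrix. In all cases the number of rounds is polynomial and independent of the number of agents.

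## 1 Introduction

In an exchange market, agents sell the goods they own and spend the proceeds on the bundles they like best. Prices are in equilibrium if these purchases exactly use up the supply. A Fisher market is the special case in which each agent's budget is fixed in advance. Walras [20] proposed that markets find equilibrium prices by reacting to excess demand. Arrow and Debreu [2] proved that such prices exist for quasi-concave utilities under mild conditions.

Efficient algorithms cover much less than the existence theorem does. Auctions and tâtonnement processes work when the goods are gross substitutes [14, 6, 4]. Fleischer, Khandekar and Saberi [11] gave a distributed process for Fisher markets whose aggregate demand is convex in the prices, and a working note in their manuscript raises the case of concave or log-concave utilities. Later work [10] assumes instead that indirect utilities are convex in the prices. Without such assumptions, finding an equilibrium is PPAD-hard, even for Leontief utilities [7] or separable concave utilities [5].

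It is therefore natural to ask how close to equilibrium a general market can be brought. Garg, Tao and Végh [12] showed that in a Fisher market with concave utilities, the Eisenberg–Gale program [9] clears the market and gives each agent half of the best utility she can afford. Deligkas, Fearnley, Hollender and Melissourgos [8] showed that some constant factor is PPAD-hard under the PCP conjecture for PPAD, a proof of which has been announced [19]. The argument of [12] does not apply to exchange markets, because the prices it computes change the budgets. For exchange markets with general concave utilities, we know of no published polynomial guarantee beyond the factor $m$ given by uniform prices.

In this paper we obtain the factor $(1+o(1))\ln\ln m$ for all exchange markets with continuous, monotone, concave utilities. The algorithm raises prices by two rules. The first raises the prices of overdemanded goods. The second acts whenever an agent's income grows, and slightly raises the prices of whatever she would buy with the new money, overdemanded or not. Our analysis of the first rule alone would give a factor of order $\ln m$. The second rule improves this exponentially.

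The algorithm also works when budgets grow in an arbitrary online manner and prices may never fall. For that problem we prove a matching lower bound. We do not prove that $\ln\ln m$ is optimal for a fixed exchange market.

We then turn to quasi-concave utilities, which include log-concave ones. Ratios of utilities have no meaning here, so we measure an agent's loss in income, in the spirit of Afriat's efficiency index [1]. For continuous, increasing utilities we obtain the factor $2+\epsilon$ in Fisher markets and $O(\log\min\{m,n\})$ in exchange markets with $n\ge2$ agents. The latter becomes a constant when each agent owns comparable shares of all goods.

## 2 Problem Definition

There are $n$ agents and $m\ge3$ divisible goods, each in unit supply. We write $\mathbf 1$ for the all-ones vector, $|\pi|=\sum_j\pi_j$, and $\Delta=\{p\ge0:|p|=1\}$. Agent $i$ has a continuous utility function $u_i:\mathbb R^m_+\to\mathbb R$ with $u_i(x)\ge u_i(y)$ whenever $x\ge y$. For prices $\pi>0$ and income $c\ge0$, let
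$$v_i(\pi,c)=\max\{u_i(x): x\ge0,\ \pi\cdot x\le c\},$$
and let $x_i(\pi,c)$ be a bundle attaining the maximum. Ties are always broken in an arbitrary fixed way.

In an *exchange market*, agent $i$ owns a nonzero bundle $w_i\ge0$, where $\sum_iw_i=\mathbf 1$. Her income is $c_i=\pi\cdot w_i$. In a *Fisher market*, the incomes $c_i$ are given.

Prices $\pi>0$ and bundles $x_1,\dots,x_n\ge0$ form an *$\alpha$-approximate equilibrium* if
$$\sum_ix_i=\mathbf 1,\qquad \pi\cdot x_i\le c_i,\qquad u_i(x_i)\ge v_i(\pi,c_i)/\alpha\quad\text{for all }i. \tag{1}$$
This is the notion used in [12, 8]. They form an *ordinal $\alpha$-approximate equilibrium* if the last condition is replaced by $u_i(x_i)\ge v_i(\pi,c_i/\alpha)$.

If $|\pi|\le\sum_ic_i$, as is always the case in an exchange market, it suffices to achieve $\sum_ix_i\le\mathbf 1$. The unsold goods then cost no more than the unspent money. Dividing them in proportion to unspent money clears the market, keeps everyone within budget, and lowers no utility.

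We work under one of the following two assumptions.

- **Concavity** (Sections 3 and 4). Each $u_i$ is concave and not identically zero, and $u_i(0)=0$. For $a>0$, the *Gale demand* [18, 12] of agent $i$ is
$$g_i(\pi,a)=\operatorname{argmax}_{x\ge0}\ \{a\ln u_i(x)-\pi\cdot x\},$$
and $g_i(\pi,0)=0$. The maximum exists because $\pi>0$ and $u_i$ grows at most linearly. In one *round*, prices are announced, each agent computes a Gale demand, and a weighted sum of these bundles is reported.

- **Quasi-concavity** (Section 5). The sets $\{x:u_i(x)\ge r\}$ are convex. Each $u_i$ is *increasing*, meaning that $u_i(x+\delta\mathbf 1)>u_i(x)$ for $\delta>0$. In one round, prices $\pi$ and a number $s>0$ are announced, and the aggregate demand $\sum_ix_i(\pi,sc_i)$ is reported.

We assume exact answers and exact real arithmetic. Each agent forms her own bundle by averaging her past answers. Throughout, $0<\epsilon\le1/6$.

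## 3 An Ascending Algorithm for Concave Utilities

In this section we prove the following theorem.

**Theorem 3.1** *In any exchange market satisfying the concavity assumption, an $\alpha$-approximate equilibrium with*
$$\alpha=(1+O(\epsilon))\ln\ln m+O(\log(1/\epsilon))$$
*can be computed deterministically in $O(m^2\epsilon^{-4}\log m)$ rounds.*

For large $m$, the choice $\epsilon=1/\ln\ln m$ gives $\alpha=\ln\ln m+O(\ln\ln\ln m)$.

The algorithm has two parts. Figure 1 is the process of [11], based on the method of Garg and Könemann [13], with an early exit added. We use it to test for overdemand near the current prices.

Figure 2 is the main procedure. Money reaches the agents in *installments*, each of which is a vector $d\ge0$ with $\sum_id_i=1$. Step (2b) uses exponential prices of the kind introduced for online routing [3]. We first analyze arbitrary installments. We then choose them so that budgets follow the value of the endowments, an idea used for linear markets in [16].

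---

TEST$(D)$, where $D:\Delta\to\mathbb R^m_+$ is any map.

1. Initialize $h=\mathbf 1$.
2. For $r=1,\dots,N=m\lceil\epsilon^{-2}\ln m\rceil$:

   (a) Let $p^r=h/|h|$, $x^r=D(p^r)$ and $\rho_r=\max_jx^r_j$.

   (b) If $p^r\cdot x^r>1$, return the *direction* $p^r$. If $x^r=0$, return the *average* that puts weight one on $p^r$.

   (c) Update $h_j\leftarrow h_j(1+\epsilon x_j^r/\rho_r)$ for each good $j$.
3. Return the *average* that puts weight $\lambda_r$ on $p^r$, where $\lambda_r$ is proportional to $1/\rho_r$ and $\sum_r\lambda_r=1$.

Figure 1. Testing for overdemand

---

Given a horizon $T\ge m/\epsilon^2$, let $F=\log_{1+\epsilon}T$ and $K=\dfrac{\ln(4F/\epsilon)}{1-3\epsilon}$.

1. Initialize prices $\pi=\mathbf 1/\epsilon$ and budgets $b_i=0$.
2. For each of at most $T$ installments $d$:

   (a) Update $b_i\leftarrow b_i+d_i$. Let $\theta_i=d_i/b_i$, with $\theta_i=0$ if $b_i=0$.

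   (b) Compute $y=\sum_i\theta_i\,g_i(\pi,b_i)$. Update $\pi_j\leftarrow\pi_j(1+\epsilon y_j)$ for each good $j$.

   (c) Run TEST on $D(p)=\sum_ig_i(\pi+p,\,b_i/K)$. If it returns a direction $p$, *raise* the prices to $\pi+p$ and repeat (c).

   (d) With the average returned by the last test, let
   $$x_i=\frac1{1+2\epsilon}\sum_r\lambda_r\,g_i(\pi+p^r,\,b_i/K).$$

Figure 2. The ascending algorithm

---

The bundles in step (2b) are never delivered. They serve only to move prices. We write $t=\sum_ib_i$ for the number of installments so far, and note that $F\ge1$ and $K\ge2$.

We prove Theorem 3.1 through five lemmas. The first is essentially the analysis of [11], which does not use convexity of demand until its last step. The second is the inequality behind the factor 2 in [12].

**Lemma 3.2** *If* TEST *returns an average, then $\sum_r\lambda_rD(p^r)\le(1+2\epsilon)\mathbf 1$.*

*Proof.* This is clear if some $x^r=0$. Otherwise let $S=\sum_r1/\rho_r$ and $X=\max_j\sum_rx_j^r/\rho_r$. In each iteration some good has $x_j^r/\rho_r=1$, so $X\ge N/m\ge\epsilon^{-2}\ln m$.

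Since $p^r\cdot x^r\le1$, iteration $r$ multiplies $|h|$ by at most $1+\epsilon/\rho_r$. Also $1+\epsilon z\ge(1+\epsilon)^z$ for $z\in[0,1]$. Hence at the end $(1+\epsilon)^X\le|h|\le me^{\epsilon S}$. Taking logarithms gives
$$(\epsilon-\epsilon^2/2)X\le\epsilon^2X+\epsilon S.$$
Therefore $X/S\le1/(1-3\epsilon/2)\le1+2\epsilon$. ∎

**Lemma 3.3** *Let $a>0$ and $g=g_i(\pi,a)$. Then $\pi\cdot g\le a$, and $v_i(\pi,c)\le(1+c/a)\,u_i(g)$ for all $c\ge0$.*

*Proof.* Fix a bundle $x$ and compare $g$ with $(1-\lambda)g+\lambda x$ for $0<\lambda<1$. Concavity and the optimality of $g$ give
$$a\ln\Big(1+\lambda\Big(\frac{u_i(x)}{u_i(g)}-1\Big)\Big)\le\lambda\,\pi\cdot(x-g).$$
Dividing by $\lambda$ and letting $\lambda\to0$, we get
$$a\,u_i(x)/u_i(g)\le a+\pi\cdot x-\pi\cdot g.$$
Take $x=0$ for the first claim and $x=x_i(\pi,c)$ for the second. ∎

**Lemma 3.4** *Let $\alpha=(1+2\epsilon)(1+(1+\epsilon)K)$. The bundles in step (2d) satisfy*
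$$\sum_ix_i\le\mathbf 1,\qquad\pi\cdot x_i\le b_i/K,\qquad u_i(x_i)\ge v_i(\pi,b_i)/\alpha.$$

*Proof.* The first claim is Lemma 3.2. The second follows from Lemma 3.3 and $\pi\le\pi+p^r$.

For the third, assume $b_i>0$. All prices are at least $1/\epsilon$, so $\pi+p^r\le(1+\epsilon)\pi$. By Lemma 3.3,
$$v_i(\pi,b_i)\le v_i\big(\pi+p^r,(1+\epsilon)b_i\big)\le\big(1+(1+\epsilon)K\big)\,u_i\big(g_i(\pi+p^r,b_i/K)\big).$$
The claim now follows from concavity and $u_i(0)=0$. ∎

It remains to show that prices grow more slowly than budgets. An agent's best affordable utility goes up when she receives money and down when prices rise. Different agents may therefore reach their peaks at different times. The next lemma shows that a logarithmic multiple of the supply gives all agents a constant fraction of their peaks simultaneously.

Let $Z_i$ be the sum of the bundles $\theta_ig_i(\pi,b_i)$ over all executions of step (2b) so far.

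**Lemma 3.5** *Each execution of step (2b) increases $|\pi|$ by at most $\epsilon$. After each such execution and after each raise, the following hold.*

*(i) $\sum_iZ_{ij}\le\log_{1+\epsilon}(\epsilon\pi_j)$ for every good $j$.*

*(ii) If $\pi'$ and $b'$ were used to compute $y$ in any execution of step (2b) so far, then $v_i(\pi',b_i')\le4u_i(Z_i)$ for every agent $i$.*

*Proof.* By Lemma 3.3, in step (2b) we have $\pi\cdot y\le\sum_i\theta_ib_i=1$. Thus $|\pi|$ grows by at most $\epsilon$, and $y_j\le1/\pi_j\le1$. The price $\pi_j$ is multiplied by $1+\epsilon y_j\ge(1+\epsilon)^{y_j}$. It starts at $1/\epsilon$ and never falls, which proves (i).

For (ii), start with $z_i=0$, and in each execution of step (2b) update
$$z_i\leftarrow(1-\theta_i)z_i+\theta_i\,g_i(\pi,b_i).$$
We claim that $u_i(z_i)\ge v/4$ after this update, where $v=v_i(\pi,b_i)$ is taken at the prices used to compute $y$.

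The previous budget was $(1-\theta_i)b_i$, and prices have not fallen since the previous execution. By induction and concavity, the old $z_i$ has utility at least
$$\tfrac14v_i\big(\pi,(1-\theta_i)b_i\big)\ge\tfrac14(1-\theta_i)v.$$
This also holds at the first execution, when the previous budget is zero. By Lemma 3.3, $u_i(g_i(\pi,b_i))\ge v/2$. So the new $z_i$ has utility at least
$$\Big(\frac{(1-\theta_i)^2}4+\frac{\theta_i}2\Big)v=\frac{1+\theta_i^2}4\,v\ge\frac v4.$$
Every value taken by $z_i$ is at most the current $Z_i$, so (ii) follows by monotonicity. ∎

**Lemma 3.6** *After each execution of step (2b) and after each raise,*
$$(1-\epsilon)|\pi|\le\frac m\epsilon+(1-2\epsilon)t. \tag{2}$$
*In particular $|\pi|\le\max\{t,m/\epsilon^2\}\le T$, and there are at most $T$ raises in total.*

*Proof.* The bound on $|\pi|$ follows from (2) by writing $m/\epsilon=\epsilon\cdot m/\epsilon^2$. The bound on raises follows because each raise adds one to $|\pi|$.

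We prove (2) by induction. Fix a moment just after a price update. Before that update $|\pi|\le T$, so now $\epsilon\pi_j\le\epsilon(T+1)\le T$. Lemma 3.5(i) gives
$$\sum_iZ_i\le F\,\mathbf 1. \tag{3}$$

Agents whose budget is still zero have demanded nothing, and we ignore them. For the others, let $U_i=4u_i(Z_i)$, evaluated at the fixed moment. It is positive by Lemma 3.5(ii). Holding $U_i$ constant, define $\Phi_i(\pi,0)=0$ and, for $b>0$,
$$\Phi_i(\pi,b)=\min_{x\ge0}\Big\{\pi\cdot x+\frac bK\ln\frac{U_i}{u_i(x)}\Big\}.$$
The minimum is attained at $g_i(\pi,b/K)$. We follow $\Phi=\sum_i\Phi_i(\pi,b_i)$ from the start of the algorithm, when it is zero, to the fixed moment.

*Step (2a) does not decrease $\Phi$.* Suppose a budget grows from $b$ to $b'>b$ at prices $\pi$, and let $g=g_i(\pi,b'/K)$. By Lemma 3.3, $\pi\cdot g\le b'$. Hence $u_i(g)\le v_i(\pi,b')\le U_i$ by Lemma 3.5(ii). It follows that
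$$\Phi_i(\pi,b)\le\pi\cdot g+\frac bK\ln\frac{U_i}{u_i(g)}\le\pi\cdot g+\frac{b'}K\ln\frac{U_i}{u_i(g)}=\Phi_i(\pi,b').$$

*Step (2b) does not decrease $\Phi$.* This holds because each $\Phi_i$ is nondecreasing in the prices.

*A raise increases $\Phi$ by more than one.* Use the minimizer at $\pi+p$ as a candidate at $\pi$. This gives
$$\Phi_i(\pi+p,b_i)-\Phi_i(\pi,b_i)\ge p\cdot g_i(\pi+p,b_i/K).$$
The right-hand sides sum to $p\cdot D(p)>1$.

So the number $R$ of raises so far is at most the current value of $\Phi$. To bound this value, use the candidate $x=(\epsilon/F)Z_i$. By concavity its utility is at least $\epsilon U_i/(4F)$. Using (3) and the definition of $K$,
$$R\le\frac\epsilon F\,\pi\cdot\sum_iZ_i+\frac tK\ln\frac{4F}\epsilon\le\epsilon|\pi|+(1-3\epsilon)t.$$
Finally, $|\pi|\le m/\epsilon+\epsilon t+R$ by Lemma 3.5. Combining the last two inequalities gives (2). ∎

We can now choose the installments.

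*Proof of Theorem 3.1.* Let $T=\lceil2m/\epsilon^2\rceil$, and keep a counter $\sigma_j$, initially zero, for each good. While some good has $\sigma_j<\pi_j$, increase $\sigma_j$ by one and process the installment $d_i=w_{ij}$. Then at all times
$$b_i=\sigma\cdot w_i,\qquad t=|\sigma|,\qquad\sigma_j<\pi_j+1\le(1+\epsilon)\pi_j.$$
In particular $t<|\pi|+m$. Substituting in (2) gives $\epsilon t<m/\epsilon+m$, so $t<T$. The loop therefore stops before the horizon is reached.

When it stops, $\pi\le\sigma\le(1+\epsilon)\pi$, and hence
$$\pi\cdot w_i\le b_i\le(1+\epsilon)\,\pi\cdot w_i.$$
By Lemma 3.4 and $K\ge2$, the last bundles satisfy $\sum_ix_i\le\mathbf 1$, $\pi\cdot x_i\le\pi\cdot w_i$ and $u_i(x_i)\ge v_i(\pi,\pi\cdot w_i)/\alpha$. Distributing the unsold goods as in Section 2 gives (1).

Since $F\le2\epsilon^{-1}\ln T$, we have $\ln(4F/\epsilon)\le\ln\ln m+O(\log(1/\epsilon))$. This gives the stated value of $\alpha$. There are at most $T$ installments and $T$ raises, and hence at most $2T$ tests of at most $N$ rounds each. The total is $O(m^2\epsilon^{-4}\log m)$ rounds. ∎

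## 4 A Matching Lower Bound for Growing Markets

The algorithm in Figure 2 does not need to know where future money will go. We show that no ascending algorithm with this property has an asymptotically better factor.

A *growing market* is a Fisher market whose budgets start at zero and receive up to $T=m^3$ installments. The algorithm announces prices after each installment, and no price may ever decrease. Installments may depend on the prices announced so far. The algorithm *achieves factor $\alpha$* if, after each installment $t\ge m^2$, its prices are part of an $\alpha$-approximate equilibrium for the current budgets. Goods may be reallocated freely.

**Theorem 4.1** *Under the concavity assumption, the best factor achievable in growing markets is $(1+o(1))\ln\ln m$. The lower bound holds even for known Leontief utilities and unlimited computation.*

*Proof.* For the upper bound, let $m$ be large and run Figure 2 with $\epsilon=1/\ln\ln m$. For $t\ge m^2\ge m/\epsilon^2$, Lemma 3.6 gives $|\pi|\le t=\sum_ib_i$. So the bundles of Lemma 3.4 extend to an approximate equilibrium with factor $(1+o(1))\ln\ln m$.

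For the lower bound, let $L$ be the largest integer with $L^L\le m$, so that $\ln L=(1-o(1))\ln\ln m$. Identify $L^L$ goods with the leaves of a complete $L$-ary tree of depth $L$. Identify each node with the set $S$ of leaves below it. For each node there is an agent with utility $\min_{j\in S}x_j$.

There are $L$ phases. In phase $k$, the agent of a node $S_k$ receives $B=\lfloor T/L\rfloor\ge m^2$ installments. The node $S_1$ is any child of the root. For $k\ge2$, the node $S_k$ is the child of $S_{k-1}$ whose goods have the least total price at the end of phase $k-1$.

Let $P_k$ be the value of $|\pi|$ at the end of phase $k$, and let $P_0=0$. All goods are sold within budget, so $P_k\le T$. Since prices never fall, at the end of phase $l\ge k$ the goods in $S_k$ have total price at most $T/L+P_l-P_{k-1}$. Each of the first $l$ chosen agents needs every good in $S_l$, and such a good has unit supply. Therefore
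$$\alpha\ge\sum_{k=1}^l\frac B{T/L+P_l-P_{k-1}}. \tag{4}$$

Let $\delta=1/\ln L$, and choose $l\in\{0,\dots,L\}$ to minimize $P_l-(1+\delta)lT/L$. The value at $L$ is at most $-\delta T$, so $l\ge\delta L/(1+\delta)$. By minimality,
$$P_l-P_{k-1}\le(1+\delta)(l-k+1)\,T/L\qquad\text{for all }k\le l.$$
Substituting in (4),
$$\alpha\ge\frac{BL}{(1+\delta)T}\sum_{r=2}^{l+1}\frac1r=(1-o(1))\ln L.\qquad∎$$

## 5 A Distributed Algorithm for Quasi-Concave Utilities

Without concavity, shrinking a bundle may destroy nearly all of its value, so the method of Section 3 no longer applies. We start instead from Hildenbrand's theorem [15]: demand averaged over a nonincreasing density of incomes obeys the law of demand. We apply this averaging to each agent separately, and then correct for the dependence of incomes on prices.

In this section prices are positive vectors in $\Delta$. We treat a Fisher market, scaled so that $\sum_ic_i=1$, as the exchange market with $w_i=c_i\mathbf 1$. With the convention $0\ln0=0$, define
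$$W_j(\pi)=\sum_iw_{ij}\ln\frac{w_{ij}}{\pi\cdot w_i},\qquad C=\sup_\pi\ \pi\cdot W(\pi).$$
Each $W_j(\pi)$ is a relative entropy, and so is nonnegative. The number $C$ is the Shannon capacity of the channel that sends good $j$ to agent $i$ with probability $w_{ij}$. It is zero for a Fisher market.

By Gibbs' inequality, $\pi\cdot W(\pi)$ cannot decrease if the denominators $\pi\cdot w_i$ are replaced by another probability vector. Taking that vector proportional to $\max_jw_{ij}$ gives
$$C\le\ln\sum_i\max_jw_{ij}\le\ln\min\{m,n\}. \tag{5}$$
The algorithm is given the endowments and $C$. Any upper bound on $C$ may be used in its place, in both the algorithm and the guarantee.

**Theorem 5.1** *Under the quasi-concavity assumption, an ordinal $\alpha$-approximate equilibrium can be computed deterministically in $O(m^6\epsilon^{-13}\log m)$ rounds, where*

- *$\alpha=2+O(\epsilon)$ for Fisher markets, and*
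- *$\alpha=(9/4+O(\epsilon))(1+C)$ for exchange markets.*

The proof uses two lemmas. The first replaces the convexity assumption of [11] by an approximate law of demand. Its algorithm is of extragradient type [17], with TEST supplying the trial point. Let $\tau=\epsilon^3/(4m)$ and $A=(1+2\epsilon)^2$.

**Lemma 5.2** *Let $D$ map positive vectors in $\Delta$ to $\mathbb R^m_+$. Suppose that for all $\pi$ and $\pi'$,*
$$\pi\cdot D(\pi)\le1,\qquad(\pi-\pi')\cdot(D(\pi)-D(\pi'))\le\tau. \tag{6}$$
*With $O(m^5\epsilon^{-10}\log m)$ evaluations of $D$, one can find positive $\pi,\pi^1,\pi^2,\ldots\in\Delta$ and convex weights $\lambda_r$ such that*
$$(1-\epsilon)\pi\le\pi^r\le(1+\epsilon)\pi,\qquad\sum_r\lambda_rD(\pi^r)\le A\,\mathbf 1.$$

*Proof.* For $\xi\in\Delta$, let $\pi(\xi)=(\xi+\frac\epsilon m\mathbf 1)/(1+\epsilon)$. The first condition in (6) gives
$$\xi\cdot D(\pi(\xi))\le1+\epsilon,\qquad\|D(\pi(\xi))\|_2\le G:=2m/\epsilon.$$
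Let $\delta=\epsilon^2/m$ and $\gamma=2\tau/G^2$, and start from any $\xi_1\in\Delta$. In stage $k$, run TEST on the map
$$p\mapsto D\big(\pi((1-\delta)\xi_k+\delta p)\big)/(1+2\epsilon).$$
All prices queried are within a factor $1\pm\epsilon$ of $\pi(\xi_k)$. So if the test returns an average, we are done by Lemma 3.2.

Otherwise it returns a direction $p$. Let $\xi_k'=(1-\delta)\xi_k+\delta p$ and $D_k=D(\pi(\xi'_k))$. Since $p\cdot D_k>1+2\epsilon$,
$$(\xi_k'-\xi_k)\cdot D_k=\frac\delta{1-\delta}\,(p-\xi_k')\cdot D_k\ge\delta\epsilon=4\tau. \tag{7}$$
Let $\xi_{k+1}$ be the Euclidean projection of $\xi_k+\gamma D_k$ onto $\Delta$.

Suppose the first $R$ stages all return directions, and let $\zeta=\frac1R\sum_k\xi'_k$. Projection does not increase the distance to $\zeta$, so
$$\|\xi_{k+1}-\zeta\|_2^2\le\|\xi_k-\zeta\|_2^2-2\gamma(\zeta-\xi_k)\cdot D_k+\gamma^2G^2.$$
Summing over $k$ and using $\|\xi_1-\zeta\|_2^2\le2$, we get
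$$\sum_k(\zeta-\xi_k)\cdot D_k\le1/\gamma+R\tau.$$
The second condition in (6) gives
$$\sum_k(\xi_k'-\zeta)\cdot D_k=\frac1{2R}\sum_{k,l}(\xi_k'-\xi_l')\cdot(D_k-D_l)\le\frac{(1+\epsilon)R\tau}2\le R\tau.$$
Adding these two bounds and comparing with (7) yields $4R\tau\le1/\gamma+2R\tau$. Hence $R\le16m^4\epsilon^{-8}$. Each stage uses at most $N$ evaluations. ∎

We now construct a map satisfying (6). Choose a function $f$ on $[0,1]$ and constants $\mu,s_0$ as follows.

| | $f(s)$ | $\mu$ | $s_0$ |
|---|---|---|---|
| Fisher case | $2$ | $1$ | $1/2$ |
| Exchange case | $\frac92(1-s)$ | $3/4$ | $1/3$ |

In both cases
$$\int_0^1sf(s)\,ds=\mu,\qquad\int_{s_0}^1f(s)\,ds=1,\qquad\int_0^1f(s)\,ds\le3.$$
Let $Q=\lceil8/\tau\rceil$, and let $\hat s$ denote $s$ rounded up to a multiple of $1/Q$. Define
$$H_i(\pi,b)=\int_0^1f(s)\,x_i(\pi,\hat sb)\,ds.$$
This is a weighted sum of $Q$ demands, and
$$\pi\cdot H_i(\pi,b)\le(\mu+3/Q)\,b\le(1+\epsilon)\mu b. \tag{8}$$

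**Lemma 5.3** *Let $\pi,\pi'>0$ and $b,b'>0$, with $b=b'$ in the Fisher case. Then*
$$(\pi-\pi')\cdot\big(H_i(\pi,b)-H_i(\pi',b')\big)\le\mu\,(b-b')\ln\frac b{b'}+\frac{3(b+b')}Q.$$

*Proof.* Write $y_s=x_i(\pi,\hat sb)$ and $y'_r=x_i(\pi',\hat rb')$. Let $E$ be the set of pairs $(s,r)\in[0,1]^2$ with $u_i(y_s)\ge u_i(y'_r)$.

If $(s,r)\in E$, then $\pi'\cdot y_s\ge rb'$. Otherwise a bundle slightly larger than $y_s$ would be affordable at prices $\pi'$ with income $\hat rb'$, and it would be better than $y'_r$. So for each $s$, the set $\{r:(s,r)\in E\}$ has measure at most $\pi'\cdot y_s/b'$. This gives
$$\pi'\cdot H_i(\pi,b)\ge\iint_Eb'f(s)\,ds\,dr.$$
The same argument applies to the complement of $E$, with the roles of the two prices exchanged. Adding the two bounds,
$$\pi'\cdot H_i(\pi,b)+\pi\cdot H_i(\pi',b')\ge J:=\int_0^1\!\!\int_0^1\min\{b'f(s),\,bf(r)\}\,ds\,dr.$$
By (8), the left side of the lemma is at most $\mu(b+b')-J+3(b+b')/Q$.

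In the Fisher case $J=2b=\mu(b+b')$, and we are done. In the exchange case, assume by symmetry that $b\le b'$. Integrating over the level sets of the minimum,
$$J=\frac92\int_0^b\Big(1-\frac z{b'}\Big)\Big(1-\frac zb\Big)dz=\frac{9b}4-\frac{3b^2}{4b'}.$$
Therefore
$$\mu(b+b')-J=\frac34\cdot\frac{(b'-b)^2}{b'}\le\frac34\,(b'-b)\ln\frac{b'}b.\qquad∎$$

The logarithmic term in Lemma 5.3 is exactly what $W$ cancels. Indeed, with $c_i=\pi\cdot w_i$ and $c_i'=\pi'\cdot w_i$,
$$(\pi-\pi')\cdot\big(W(\pi)-W(\pi')\big)=-\sum_i(c_i-c_i')\ln\frac{c_i}{c_i'}. \tag{9}$$

*Proof of Theorem 5.1.* Define
$$\kappa=\frac1{A(1+\epsilon)\mu(1+C)},\qquad D(\pi)=A\Big(\sum_iH_i(\pi,\kappa\,\pi\cdot w_i)+\mu\kappa\,W(\pi)\Big).$$
This map is nonnegative, and one evaluation takes $Q=O(m\epsilon^{-3})$ rounds. Incomes sum to one, so (8) gives
$$\pi\cdot D(\pi)\le A\kappa\mu(1+\epsilon+C)\le1.$$
Lemma 5.3 and (9) give
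$$(\pi-\pi')\cdot(D(\pi)-D(\pi'))\le6A\kappa/Q\le8/Q\le\tau.$$
Thus Lemma 5.2 applies and returns $\pi$, $\pi^r$ and $\lambda_r$ within the stated number of rounds.

Give agent $i$ only the part of her averaged demand that comes from the larger incomes:
$$x_i=\sum_r\lambda_r\int_{s_0}^1f(s)\,x_i\big(\pi^r,\ \hat s\kappa\,\pi^r\cdot w_i\big)\,ds.$$
All omitted terms are nonnegative, so $\sum_ix_i\le A^{-1}\sum_r\lambda_rD(\pi^r)\le\mathbf 1$. By (8) and the closeness of $\pi^r$ to $\pi$,
$$\pi\cdot x_i\le\frac{1+\epsilon}{1-\epsilon}\,(1+\epsilon)\mu\kappa\ \pi\cdot w_i\le\frac{1+\epsilon}{(1-\epsilon)A}\,\pi\cdot w_i\le\pi\cdot w_i.$$

Now let
$$\alpha=\frac{1+\epsilon}{(1-\epsilon)s_0\kappa}=(1+O(\epsilon))\,\frac\mu{s_0}\,(1+C).$$
Any bundle $x$ with $\pi\cdot x\le\pi\cdot w_i/\alpha$ satisfies $\pi^r\cdot x\le s_0\kappa\,\pi^r\cdot w_i$ for all $r$. Hence every demand appearing in the definition of $x_i$ is at least as good as $x$. Since $\int_{s_0}^1f(s)\,ds=1$, the bundle $x_i$ is a convex combination of these demands. Quasi-concavity gives
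$$u_i(x_i)\ge v_i(\pi,\pi\cdot w_i/\alpha).$$
We finish by distributing the unsold goods as in Section 2. In the Fisher case $\mu/s_0=2$ and $C=0$, and in the exchange case $\mu/s_0=9/4$. ∎

## 6 Examples

We close with three consequences of these results.

- **Leontief exchange markets.** Let $u_i(x)=\min_{j:a_{ij}>0}x_j/a_{ij}$. The Gale demand is then the ordinary demand, $g_i(\pi,b)=b\,a_i/(\pi\cdot a_i)$. A bundle with a $1/\alpha$ fraction of the optimal utility contains a $1/\alpha$ fraction of the demanded bundle. So Theorem 3.1 finds, in $\tilde O(nm^3)$ arithmetic operations, prices at which the exact demand for every good is at most $(1+o(1))\ln\ln m$ times its supply. This is an exchange version of the guarantee in [11].

- **Dispersed ownership.** Suppose that each agent's shares of any two goods differ by a factor of at most $r$. Then $C\le\ln r$ by (5). For all continuous, increasing, quasi-concave utilities, Theorem 5.1 gives the ordinal factor $(9/4+O(\epsilon))(1+\ln r)$, whatever the size of the market.

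- **The core.** Consider an $\alpha$-approximate equilibrium of an exchange market. Any bundle that gives an agent more than $\alpha$ times her current utility costs more than her endowment. So no coalition can provide such bundles to all its members from its own goods. Under the concavity assumption, Theorem 3.1 therefore computes an allocation in the $(1+o(1))\ln\ln m$-approximate core.
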